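# Inner-PI: The Planning Horizon of Multi-step Off-policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

DoMo-VI (Tang et al., 2023) improves a policy by maximizing the V-trace operator over all target policies. This maximization has been treated as an oracle whose cost should grow with the lookahead of the operator. We show that the cost follows a different quantity. For discount $\gamma$ and trace threshold $\bar c$, define the *planning horizon*
$$H=1+\frac{\gamma\min\{1,(\bar c-1)^+\}}{1-\gamma}.$$
With $n$ states and $k$ actions, policy iteration solves the maximization exactly in $O(nk^2H\log 3H)$ iterations. For $\bar c\le1$ it needs at most $nk^2+1$ iterations at every discount, although the lookahead at $\bar c=1$ can span the whole horizon. For $\bar c>1$, the maximization contains every two-action MDP of horizon $H$, and policy iteration can take exponentially many iterations. The upper bounds rest on a new analysis of Howard's algorithm, which contains both Scherrer's bound for discounted MDPs and the linear bound for optimal stopping.

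## 1 Introduction

Multi-step policy improvement replaces the greedy step of dynamic programming by a control problem of its own. A longer lookahead reduces the number of outer iterations, but each iteration then has more to solve. For on-policy methods the price is understood: the improvement step associated with TD($\lambda$) is an MDP with discount $\gamma\lambda$ (Efroni et al., 2018).

Tang et al. (2023) introduced an off-policy counterpart, DoMo-VI, which maximizes the V-trace operator (Espeholt et al., 2018) over the target policy. They bound the number of outer iterations and suggest that the threshold $\bar c$ governs the difficulty of the inner problem through the lookahead. They give no complexity bound for that problem, and their experiments use gradient ascent.

The inner objective is nonsmooth, can have spurious local maxima, and may have only stochastic maximizers. At the customary value $\bar c=1$, some target policies never cut a trace, so bounds based on contraction involve the full horizon $1/(1-\gamma)$. We ask: *how much planning is hidden in one off-policy improvement step?*

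**Policy iteration for the improvement step (Inner-PI).** We show that Howard's policy iteration solves the step exactly, with an iteration bound governed by $H$ (Section 3). The bound is free of the discount for $\bar c\le1$. Above $1$, an exact embedding of ordinary MDPs shows that $H$ is the right parameter. In particular, $\bar c=1$ is the largest threshold at which the algorithm is polynomial uniformly in the discount.

**A pairwise bound for policy iteration.** We prove a bound for Howard's algorithm on any MDP with action-dependent discounts (Section 4). Each action contributes a term that depends only on how its transitions differ from those of an optimal action, relative to their termination probabilities. The proof uses no contraction of the iterates.

## 2 Background

We work with an MDP with states $\mathcal X$, actions $\mathcal A$, expected rewards $r(x,a)$, transition kernel $P$ and discount $\gamma\in(0,1)$. Put $n=|\mathcal X|$ and $k=|\mathcal A|$. The Bellman optimality operator is $\mathcal T$.

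**Notation.** Inequalities, minima and positive parts of vectors are taken coordinatewise. When the state $x$ is understood, $P_a$ is the row vector $P(\cdot|x,a)$ and $Q_a(w)=r(x,a)+\gamma P_aw$.

### 2.1 Multi-step off-policy improvement

Fix a behavior policy $\mu$ with full support, a threshold $\bar c\in[0,\infty)$ and a vector $V\in\mathbb R^{\mathcal X}$. Let $\rho_t=\pi(A_t|X_t)/\mu(A_t|X_t)$ and $c_t=\min(\bar c,\rho_t)$. The V-trace operator is
$$\mathcal R^{\pi,\mu}_{\bar c}V(x)=V(x)+\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^tc_0\cdots c_{t-1}\rho_t\big(R_t+\gamma V(X_{t+1})-V(X_t)\big)\,\Big|\,X_0=x\Big].\tag{1}$$
The *improvement problem* asks for a Markov policy that maximizes $W^\pi:=\mathcal R^{\pi,\mu}_{\bar c}V$ at all states simultaneously.

At a state $x$, put $m_a=\bar c\,\mu(a|x)$ and $q_a=Q_a(V)$. For a distribution $p$ over actions, put $\bar p=\min(p,m)$ and
$$F(p,w)=\sum_a\big[\bar p_aQ_a(w)+(p_a-\bar p_a)q_a\big].\tag{2}$$
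Conditioning (1) on the first transition shows that $W^\pi$ is the unique solution of $w(x)=F(\pi(x),w)$, where $\pi(x)=\pi(\cdot|x)$. Probability up to the cap $m_a$ continues the trace, and probability above the cap bootstraps on $V$.

Local search can fail on this objective. Take one state, two actions with rewards $0$ and $-1/2$, uniform $\mu$, $\gamma=1/2$ and $V=\bar c=1$. If the second action has probability $z$, then
$$W^\pi=1-\frac{1+z}{1+|z-1/2|}.$$
The maximum is at $z=0$, but $z=1$ is a strict local maximum.

### 2.2 Optimal control by policy iteration

We need a model in which the discount depends on the decision. Each state $x$ has a compact set $U_x$ of *controls*. A control $p$ has a reward $r_p$ and a nonnegative row vector $M_p$, both continuous in $p$. Its *termination probability* $\ell_p=1-\|M_p\|_1$ is positive. Write $F(p,w)=r_p+M_pw$.

An ordinary MDP has $M_a=\gamma P_a$. By (2), the improvement problem is also of this form. Its controls are distributions over actions, with
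$$M_p=\gamma\sum_a\bar p_aP_a,\qquad \ell_p=1-\gamma\|\bar p\|_1.\tag{3}$$

Howard's policy iteration computes the value $w_t$ of $\pi_t$ and then chooses $\pi_{t+1}(x)\in\arg\max_pF(p,w_t)$ at every state. We use the following standard facts (Puterman, 1994). The optimal value $w^*$ is the unique solution of $w(x)=\max_pF(p,w)$. A policy is optimal exactly when it attains all these maxima at $w^*$. Finally, $w_0\le w_1\le\dots\le w^*$.

The *number of iterations* is the number of indices $t\ge0$ with $w_t\ne w^*$.

## 3 Policy iteration for the improvement step (Inner-PI)

To run policy iteration we must maximize $F(\cdot,w)$, which in general is neither concave nor convex. For each action $b$, define
$$S_b(w)=\{b\}\cup\{a:Q_a(w)>q_b\}.$$
We consider two kinds of distributions.

- **Stopping candidates.** There is one for each $b$ with $\sum_{a\in S_b(w)}m_a\le1$. It gives probability $m_a$ to each $a\in S_b(w)\setminus\{b\}$ and all remaining probability to $b$.
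- **The capped candidate.** This exists when $\bar c>1$. It fills the actions up to their caps $m_a$, in decreasing order of $Q_a(w)$, until the total is $1$.

**Lemma 1 (Greedy candidates).** For every state and every $w$, one of these at most $k+1$ candidates maximizes $F(\cdot,w)$ over all distributions.

> **Algorithm 1: Inner-PI**
>
> Start from any policy $\pi_0$. For $t=0,1,2,\dots$:
>
> 1. **Evaluate.** Solve the linear system for $w_t=W^{\pi_t}$.
> 2. **Improve.** At each state, let $\pi_{t+1}(x)$ be a candidate with the largest $F(\cdot,w_t)$.
> 3. **Stop** and output $\pi_t$ if this largest value equals $w_t(x)$ at every state.

Each iteration uses $O(n^3+n^2k+nk^2)$ arithmetic operations. Table 1 summarizes our results. All proofs are in Appendix A.

**Table 1.** Iterations of Inner-PI. The lookahead is $\max_p1/\ell_p$, the horizon that enters bounds based on contraction. The first row starts from a one-step greedy policy.

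| Regime | Lookahead | Planning horizon $H$ | Upper bound | Lower bound |
|---|---|---|---|---|
| $0<\bar c\le1$, $\mathcal TV\ge V$ | $\frac1{1-\gamma\bar c}$ | $1$ | $n(k-1)$ | $n(k-1)$ |
| $0<\bar c\le1$, any $V$ | $\frac1{1-\gamma\bar c}$ | $1$ | $nk^2+1$ | $n(k-1)$ |
| $1<\bar c<2$ | $\frac1{1-\gamma}$ | $1+\frac{\gamma(\bar c-1)}{1-\gamma}$ | $6nk^2H\ln 3H$ | Howard's algorithm on two-action MDPs of horizon $H$ |
| $\bar c\ge2$ | $\frac1{1-\gamma}$ | $\frac1{1-\gamma}$ | $6nk^2H\ln 3H$ | Howard's algorithm on two-action MDPs of horizon $H$ |

### 3.1 Convergence of Inner-PI

**Theorem 2 (Number of iterations).** For every MDP, behavior policy, vector $V$, initial policy and choice among tied candidates, Inner-PI needs

1. at most $nk^2+1$ iterations if $\bar c\le1$;
2. at most $6nk^2H\ln(3H)$ iterations for every $\bar c$.

Every probability in a candidate is zero, a cap, or one minus a sum of caps, so the numbers computed have polynomial size. Inner-PI is therefore strongly polynomial for $\bar c\le1$, with $\gamma$ part of the input. The same holds for $\bar c\le1+C(1-\gamma)$ with $C$ fixed.

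The reason is that all traces fit under one vector $m$ of total mass $\bar c$. When $\bar c\le1$, any trace mass that one control has and another lacks is matched by termination under the second control. Two controls can thus have very different transitions only if at least one of them terminates often. When $\bar c>1$, up to $\bar c-1$ units of probability can be redirected without cutting any trace.

### 3.2 Understanding the planning horizon

**Thresholds up to one.** When $V$ is pessimistic, the improvement problem is an optimal stopping problem.

**Theorem 3 (Optimal stopping).** Let $0<\bar c\le1$ and $\mathcal TV\ge V$. Then
$$w^*(x)=\mathcal TV(x)+\bar c\sum_a\mu(a|x)\big(Q_a(w^*)-\mathcal TV(x)\big)^+.\tag{4}$$
Start Inner-PI from a deterministic one-step greedy policy $b(\cdot)$, and resolve ties in favor of the stopping candidate for $b(x)$. It then needs at most $n(k-1)$ iterations. For every $n,k,\gamma,\mu$ and $\bar c\in(0,1]$, some instance attains this number.

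At $\bar c=1$, equation (4) describes an agent that sees the action proposed by $\mu$ and either follows it or stops and collects $\mathcal TV(x)$. The equation also shows that $w^*$ is nondecreasing in $\bar c$. For pessimistic $V$, raising the threshold to $1$ therefore strengthens the improvement without changing the worst-case iteration count.

**Thresholds above one.** Any excess over $1$ lets the improvement problem express a general MDP.

**Theorem 4 (Embedding an MDP).** Let $\bar c>1$, and let $\mathcal M_0$ be an MDP with $k\ge2$ actions and discount $\gamma_0\in(0,1)$. There is an explicit improvement problem with threshold $\bar c$, the same states and at most $k+1$ actions, together with an injective map $\sigma\mapsto\hat\sigma$ on policies, such that:

1. its solutions are exactly the images of the optimal policies of $\mathcal M_0$;
2. every run of Howard's algorithm on $\mathcal M_0$ maps to a run of Inner-PI of the same length;
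3. if $k=2$, its planning horizon is $H=1/(1-\gamma_0)$.

For fixed $\bar c>1$, the value of $H$ determines $\gamma$. Hence each pair $(\gamma,\bar c)$ contains all two-action MDPs with discount $1-1/H$. A better dependence on $H$ in Theorem 2 would improve the $O(nH\log H)$ bound of Scherrer (2016) for those MDPs.

Zhong and Ye (2026) construct discounted MDPs with at most two actions per state on which Howard's algorithm takes $\exp(\Omega(n))$ iterations. Earlier exponential examples are due to Fearnley (2010) and Hollanders et al. (2012). Combined with Theorem 4, their construction shows that **for every fixed $\bar c>1$, Inner-PI can take $\exp(\Omega(n))$ iterations with at most three actions**. At $\bar c=1$, such problems take at most $9n+1$ iterations.

## 4 A pairwise bound for policy iteration

Consider the general model of Section 2.2. For two controls at the same state, define
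$$H(p,p')=1+\max\left\{\frac{\|(M_{p'}-M_p)^+\|_1}{\ell_p},\ \frac{\|(M_p-M_{p'})^+\|_1}{\ell_{p'}}\right\}.$$
Let $N(z)=1$ for $1\le z<2$ and $N(z)=\lceil z\ln z\rceil$ for $z\ge2$.

**Theorem 5 (Pairwise bound).** Suppose the control sets are finite, and let $p^*_x$ be an optimal control at $x$. From any initial policy and with any tie-breaking, Howard's algorithm needs at most
$$\sum_x\ \sum_{p\in U_x\setminus\{p_x^*\}}N\big(H(p,p_x^*)\big)$$
iterations.

Three special cases show the range of this result.

- **Discounted MDPs.** Here $H(a,b)=1+\gamma\,\mathrm{TV}(P_a,P_b)/(1-\gamma)\le1/(1-\gamma)$. We recover Scherrer's bound $n(k-1)\lceil\frac1{1-\gamma}\ln\frac1{1-\gamma}\rceil$, including its constant. Actions close in total variation to an optimal action contribute less.
- **Optimal stopping.** The two rows at a state are $0$ and $\gamma P(\cdot|x)$, so their pairwise horizon is $1+\gamma<2$. We recover the classical bound of $n$ iterations.
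- **Dominated controls.** Suppose $\|\max(M_p,M_{p'})\|_1<1$ for every pair at every state. Then all pairwise horizons are below $2$, and $\sum_x(|U_x|-1)$ iterations suffice, however small the termination probabilities are.

The proof charges each iteration to the control used at a state of largest error. A potential attached to that control shrinks between consecutive charges, and it can vary only within a bounded ratio.

Theorem 2 needs a further step, because the possible candidates are exponentially many. Only $k^2$ stopping candidates per state occur in any one run. The capped candidates are counted by a second potential.

## 5 Discussion

**Bounds for policy iteration.** Ye (2011) proved that policy iteration is strongly polynomial at a fixed discount. Hansen et al. (2013) and Scherrer (2016) sharpened the bound. We take from this work the idea of comparing the gap of an action with the error of the current policy.

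Those proofs also use contraction at rate $\gamma$. Akian and Gaubert (2013) replace $\gamma$ by the largest spectral radius of a policy. At $\bar c=1$ that radius is still $\gamma$, attained by $\pi=\mu$. The discount-free bounds of Post and Ye (2015) and Qiao et al. (2026) concern deterministic transitions and other switching rules. Bokanowski et al. (2009) give the linear bound for obstacle problems, which include optimal stopping.

Asadi et al. (2026) analyze policy iteration over box-constrained distributions at a fixed discount. Our treatment of capped candidates, like theirs, compares pairs of coordinates between which mass can be moved.

**Enhanced policy iteration.** Bertsekas and Yu (2012) replace policy evaluation by an optimal stopping problem under an exploratory policy. At $\bar c=1$, equation (4) is their stopping problem, with policy $\mu$ and stopping value $\mathcal TV$. The two constructions therefore coincide for pessimistic $V$, although one is derived from importance sampling and the other uses none.

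**Retrace.** The proofs of Lemma 1 and Theorem 2 treat the numbers $q_a$ as arbitrary. Taking $q_a=Q(x,a)$ gives the same guarantees for maximizing the Retrace operator with traces $\min(\bar c,\rho_t)$ (Munos et al., 2016), applied to an action-value function $Q$.

**Truncated operators.** Tang et al. (2023) also consider keeping only the first $T$ terms of the sum in (1). This shortens the lookahead, yet it can make improvement intractable.

**Theorem 6 (Two-step truncation).** Fix rational $\gamma\in(0,1)$ and $\bar c>0$. For $T=2$, maximizing the sum over states of the truncated operator, over stationary Markov policies, is NP-hard. This holds with two actions, uniform $\mu$ and $V=0$.

The proof is a reduction from independent set, in the spirit of the one Vlassis et al. (2012) give for stochastic controllers.

## 6 Conclusion

Policy iteration solves the improvement step of DoMo-VI in a number of iterations governed by the planning horizon. The lookahead grows as $\bar c$ goes from $0$ to $1$, whereas the planning horizon grows as $\bar c$ goes from $1$ to $2$. The customary threshold $\bar c=1$ thus allows the full lookahead while keeping the iteration bound free of the discount.

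Our results assume a known tabular model, and the exponential lower bound concerns policy iteration only. For $\bar c\le1$ and general $V$, a factor of order $k$ remains between our upper and lower bounds.

## Appendix A: Proof of theoretical results

For a run of policy iteration, write $g_t=w^*-w_t\ge0$ and $G_t=\|g_t\|_\infty$. Both are nonincreasing in $t$. The *gap* of a control $p$ at $x$ is $\Delta(p)=w^*(x)-F(p,w^*)\ge0$.

Whenever $G_t>0$, choose a state $x$ with $g_t(x)=G_t$ and *charge* time $t$ to the pair $(x,\pi_t(x))$. The number of iterations equals the number of charges.

Let $p^*$ be an optimal control at $x$. Since $w^*(x)-F(p,w_t)=\Delta(p)+M_pg_t$, we have
$$G_t=\Delta(p)+M_pg_t\qquad\text{if $t$ is charged to $(x,p)$},\tag{5}$$
$$\Delta(p)\le(M_{p^*}-M_p)g_s\qquad\text{if $p$ maximizes $F(\cdot,w_s)$ at $x$}.\tag{6}$$

The next lemma holds in the general model of Section 2.2.

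**Lemma 7 (Charges to one control).** A pair $(x,p)$ is charged at most $N(H(p,p^*))$ times. It is never charged if $\Delta(p)=0$.

*Proof.* Write $\Delta=\Delta(p)$ and $z=H(p,p^*)$. Split the two rows into their common part and two remainders:
$$\omega=\min(M_p,M_{p^*}),\qquad \nu=M_p-\omega,\qquad \nu^*=M_{p^*}-\omega.$$
Put $D=1-\|\omega\|_1$, $\alpha=\ell_{p^*}/D$ and $\beta=\ell_p/D$. Then $\alpha,\beta\in(0,1]$, $\|\nu^*\|_1=(1-\alpha)D$ and $\|\nu\|_1=(1-\beta)D$. The definition of $z$ gives
$$1-\alpha\le(z-1)\beta,\qquad 1-\beta\le(z-1)\alpha.\tag{7}$$

Define the nonincreasing potential $\Psi_t=\Delta+\nu g_t\ge\Delta$. If $t$ is charged to $(x,p)$, then (5) gives $G_t\le\Psi_t+\|\omega\|_1G_t$, that is,
$$DG_t\le\Psi_t.\tag{8}$$
It follows that $\Psi_t\le\Delta+(1-\beta)DG_t\le\Delta+(1-\beta)\Psi_t$, and hence
$$0<\beta\Psi_t\le\Delta.\tag{9}$$
This proves the second claim.

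Let $t_1<\dots<t_J$ be times charged to $(x,p)$, with $J\ge2$. The control $p$ maximizes $F(\cdot,w_s)$ for $s=t_{j+1}-1\ge t_j$. By (6) and (8),
$$\Psi_{t_{j+1}}\le\Psi_s\le\nu^*g_s\le(1-\alpha)DG_{t_j}\le(1-\alpha)\Psi_{t_j}.$$
Together with (9), this gives $\beta\Psi_{t_1}\le\Delta\le\Psi_{t_J}\le(1-\alpha)^{J-1}\Psi_{t_1}$. Therefore
$$\beta\le(1-\alpha)^{J-1}.\tag{10}$$
In particular $\alpha<1$, so $z>1$ by (7). We claim that
$$(1-1/z)^{J-1}\ge1/z.\tag{11}$$

If $\alpha\ge1/z$, then (7) and (10) give $(1-1/z)^{J-2}\ge(1-\alpha)^{J-2}\ge1/(z-1)$. Multiplying by $1-1/z$ yields (11).

If $\alpha<1/z$, consider $f(u)=(1-u)^{J-1}-1+(z-1)u$. This function is convex on $[0,1]$, with $f(0)=0$, and $f(\alpha)\ge0$ by (7) and (10). Hence $f(1/z)\ge0$, which is (11).

Since $J\ge2$, inequality (11) forces $z\ge2$. Since $1-1/z<e^{-1/z}$, it also gives $J-1<z\ln z$, so $J\le\lceil z\ln z\rceil$. ∎

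### A.1 Proof of Lemma 1 (Greedy candidates)

Let $C$ be the set of distributions with $p\le m$. On $C$ we have $F(p,w)=\sum_ap_aQ_a(w)$. When $\bar c>1$, the capped candidate therefore maximizes $F(\cdot,w)$ over $C$.

Let $p$ be a global maximizer. If $\bar c>1$ and $p\in C$, we are done. Otherwise some action $b$ has $p_b\ge m_b$; for $\bar c\le1$ this follows from $\sum_am_a\le1$. Choose such a $b$ with the largest $q_b$, and move every excess $(p_a-m_a)^+$ to $b$. This does not decrease $F$. We may thus assume that $p_b\ge m_b$ and $p_a\le m_a$ for $a\ne b$. On this region,
$$F(p,w)=m_bQ_b(w)+(1-m_b)q_b+\sum_{a\ne b}p_a\big(Q_a(w)-q_b\big).$$

Move the coordinates $(p_a)_{a\ne b}$ along a straight line towards $(m_a\mathbf 1\{a\in S_b(w)\})_{a\ne b}$, letting $p_b$ absorb the difference. The objective does not decrease while $p_b\ge m_b$.

If $\sum_{a\in S_b(w)}m_a\le1$, we reach the stopping candidate for $b$. Otherwise $\bar c>1$, and we first reach a point with $p_b=m_b$. That point is a global maximizer in $C$, so the capped candidate is a global maximizer too. ∎

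### A.2 Proof of Theorem 2 (Number of iterations)

By Lemma 1, Inner-PI is a run of Howard's algorithm in the model (3). Put $h=\min\{1,(\bar c-1)^+\}$ and $K=\gamma h/(1-\gamma)$, so that $H=1+K$. Time $0$ contributes at most one charge. Every later charge goes to a candidate.

**Pairwise horizons.** For any distributions $p,p'$ at a state, both $\bar p$ and $\bar p'$ lie below $m$. Hence
$$\|(\bar p'-\bar p)^+\|_1\le\min\{1,\ \bar c-\|\bar p\|_1\}\le h+1-\|\bar p\|_1.\tag{12}$$
By (3),
$$\|(M_{p'}-M_p)^+\|_1\le K(1-\gamma)+\gamma(1-\|\bar p\|_1),\qquad \ell_p=(1-\gamma)+\gamma(1-\|\bar p\|_1).$$
So $H(p,p')<2$ if $K<1$, and $H(p,p')\le H$ if $K\ge1$. In both cases Lemma 7 allows at most $N(H)$ charges to any one control.

**Stopping candidates.** Since $w_t$ is nondecreasing, the nonempty sets $S_b(w_t)$ are nested for fixed $x$ and $b$. They take at most $k$ values. A run therefore uses at most $nk^2$ pairs of a state and a stopping candidate, and these receive at most $nk^2N(H)$ charges.

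For $\bar c\le1$ there are no other candidates and $N(H)=1$. This proves part 1, and also part 2 for such thresholds. From now on $\bar c>1$.

**Capped candidates: progress.** Suppose $t\ge1$ is charged to $(x,p)$, where $p$ is the capped candidate for $w_{t-1}$. Then $\bar p=p$ and $\|M_p\|_1=\gamma$. From (5), (6) and (12),
$$(1-\gamma)G_t\le\Delta(p)\le\gamma hG_{t-1}.\tag{13}$$
Moreover,
$$F(p^*,w_t)-F(p,w_t)=G_t-M_{p^*}g_t\ge(1-\gamma)G_t,$$
while the same difference at $w_{t-1}$ is nonpositive. Subtracting and using (12),
$$(1-\gamma)G_t\le(M_{p^*}-M_p)(w_t-w_{t-1})\le\gamma h\max_aP_a(g_{t-1}-g_t).$$
Thus some action $a$ satisfies
$$P_a(g_{t-1}-g_t)\ge G_t/K.\tag{14}$$

**Capped candidates: scale.** Write $Q^*_i=Q_i(w^*)$ for each action $i$. Fix, once for each state, a capped candidate $p^\circ$ for $w^*$. Let $\theta$ be the value $Q_i^*$ of the last action to which it gives positive probability. Then $p^\circ_i=m_i$ when $Q_i^*>\theta$, and $p_i^\circ=0$ when $Q_i^*<\theta$. Consequently,
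$$\Delta(p)=\Delta(p^\circ)+\sum_i|p_i^\circ-p_i|\,|Q_i^*-\theta|.\tag{15}$$

Let $\delta$ be the largest of $\Delta(p^\circ)/(\gamma h)$ and the numbers $|Q_i^*-\theta|/\gamma$ with $p_i\ne p_i^\circ$. We claim that
$$G_t\le3K\delta\qquad\text{and}\qquad\delta\le G_{t-1}.\tag{16}$$

By (12), $\|p^\circ-p\|_1\le2h$. So (15) gives $\Delta(p)\le3\gamma h\delta$, and the first inequality follows from (13).

For the second, (13) and (15) give $\Delta(p^\circ)\le\gamma hG_{t-1}$. Next, every action at which $p$ and $p^\circ$ differ belongs to a pair $(i,j)$ with $p_i<p^\circ_i$ and $p_j>p_j^\circ$. Such a pair has $Q_i^*\ge\theta\ge Q_j^*$. We can move some mass of $p$ from $j$ to $i$ without leaving $C$, so the optimality of $p$ for $w_{t-1}$ gives
$$Q_i(w_{t-1})\le Q_j(w_{t-1})\le Q^*_j.$$
Hence $Q_i^*-Q_j^*\le\gamma P_ig_{t-1}\le\gamma G_{t-1}$. This bounds both $|Q_i^*-\theta|$ and $|Q_j^*-\theta|$, and proves (16).

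**Capped candidates: counting.** Label the charge by $(x,\delta,a)$, with $a$ from (14). By (16), $\delta>0$. For each state, $\delta$ belongs to a fixed list of $k+1$ numbers, one of which is zero. So there are at most $nk^2$ labels.

Let $t_1<\dots<t_J$ share a label, with $J\ge3$. Define the nonincreasing potential $\Phi_t=\delta+P_ag_t$. For $j<J$, (16) gives $\delta\le G_{t_{j+1}-1}\le G_{t_j}$, and so $\Phi_{t_j}\le2G_{t_j}$. For $2\le j<J$, (14) then gives
$$\Phi_{t_{j-1}}\ge\Phi_{t_j-1}\ge\Phi_{t_j}+\frac{G_{t_j}}K\ge\Big(1+\frac1{2K}\Big)\Phi_{t_j}.$$
We also have $\Phi_{t_1}\le(1+3K)\delta$ and $\Phi_{t_{J-1}}\ge\delta$. Using $\ln(1+\frac1{2K})\ge\frac1{1+2K}$, we obtain
$$J\le2+(1+2K)\ln(1+3K).$$

**Total.** Put $L=H\ln(3H)>1$. Then $N(H)\le L$, and each label receives at most $4L$ charges. The number of iterations is at most $1+nk^2L+4nk^2L\le6nk^2L$. ∎

### A.3 Proof of Theorem 3 (Optimal stopping)

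**Upper bound.** At state $x$, let $b=b(x)$, so that $q_b=\max_aq_a=\mathcal TV(x)$. If $M$ is the matrix of rows (3) for the initial policy, then
$$w_0=V+(I-M)^{-1}(\mathcal TV-V)\ge V.$$
For every $w\ge w_0$ we therefore have $Q_b(w)\ge q_b$. For every distribution $p$,
$$F(p,w)\le q_b+\sum_a\bar p_a\big(Q_a(w)-q_b\big)\le q_b+\sum_am_a\big(Q_a(w)-q_b\big)^+.$$
The stopping candidate for $b$ attains the right side. Taking $w=w^*$ proves (4).

The algorithm thus always selects this candidate, and the initial policy corresponds to the set $\{b\}$. Whenever $w_t\ne w^*$, the next policy differs from the current one, so the set grows at some state. This can happen at most $n(k-1)$ times.

**Lower bound.** Let $V=0$, and let every transition be uniform over $\mathcal X$. Give a fixed action $b$ reward $1$ at every state. Number the other state-action pairs $j=1,\dots,J$, where $J=n(k-1)$.

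Let $\sigma_j$ be the policy that gives pairs $1,\dots,j$ their caps and gives all remaining probability to $b$. Put $u_j=\frac\gamma n\sum_xW^{\sigma_j}(x)$ and $u_{-1}=0$, so that $u_0>u_{-1}$. The number $u_j$ does not depend on the rewards of pairs after $j$. We may therefore define those rewards recursively by
$$r_j=1-\tfrac12(u_{j-2}+u_{j-1}).$$

At $W^{\sigma_t}$, the $Q$-value of pair $j$ is $r_j+u_t$. If $u_{j-1}>u_{j-2}$, then $r_j+u_{j-1}>1=q_b$. So $\sigma_j$ strictly improves on $\sigma_{j-1}$, and $u_j>u_{j-1}$. By induction, the sequence $(u_j)$ is strictly increasing.

It follows that every $r_j<1$. Hence $b$ is greedy and $\mathcal TV=1\ge V$. Also, $r_j+u_t>1$ exactly when $j\le t+1$. Inner-PI therefore visits $\sigma_0,\sigma_1,\dots,\sigma_J$ in order and takes $J$ iterations. ∎

### A.4 Proof of Theorem 4 (Embedding an MDP)

If $\bar c\ge k$, keep $\mathcal M_0$ and take $\mu$ uniform and $V=0$. No trace is ever cut, and all three claims hold with $\hat\sigma=\sigma$.

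Now let $1<\bar c<k$. A positive affine change of rewards preserves optimal policies and runs of Howard's algorithm, so assume that the rewards lie in $[0,1]$. Put
$$\varepsilon=\frac{\bar c-1}{k-1},\qquad \gamma=\frac{\gamma_0}{\varepsilon+\gamma_0(1-\varepsilon)},\qquad B=\frac2{1-\gamma_0},\qquad V\equiv-\frac{2B}\gamma.$$
Both $\varepsilon$ and $\gamma$ lie in $(0,1)$. Add an action *wait*, which earns $B$ and leaves the state unchanged. Give each original action the cap $\varepsilon$ and give *wait* the cap $1-\varepsilon$. The caps sum to $\bar c$, so they define a behavior policy $\mu=m/\bar c$.

For a policy $\sigma$ of $\mathcal M_0$, let $\hat\sigma$ wait with probability $1-\varepsilon$ and otherwise follow $\sigma$. This policy respects all caps, so $w=W^{\hat\sigma}$ solves
$$w=(1-\varepsilon)(B+\gamma w)+\varepsilon(r^\sigma+\gamma P^\sigma w).$$
Let $V_0^\sigma$ and $Q_0^\sigma$ be the value functions of $\sigma$ in $\mathcal M_0$, and put $\kappa=(1-\varepsilon)B/(1-\gamma)$. Since $\gamma\varepsilon/(1-\gamma(1-\varepsilon))=\gamma_0$, the solution is $w=\kappa+(\gamma_0/\gamma)V_0^\sigma$. For each original action $a$,
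$$Q_a(w)=\gamma\kappa+Q_0^\sigma(x,a),\qquad Q_{\rm wait}(w)\ge\gamma\kappa+B>Q_a(w)\ge0.$$
Every bootstrap value, including $q_{\rm wait}$, is at most $B-2B<0$.

By (2), $F(p,w)$ is a weighted average of these numbers in which $Q_{\rm wait}(w)$ has weight at most $1-\varepsilon$. Its maximizers are therefore exactly the distributions that wait with probability $1-\varepsilon$ and put the remaining mass on maximizers of $Q_0^\sigma(x,\cdot)$.

It follows that $W^{\hat\sigma}$ solves the optimality equation if and only if $\sigma$ is optimal in $\mathcal M_0$. Applying the description of the maximizers to such a $\sigma$ proves part 1.

The capped candidate fills *wait* and then one greedy action, which can be any greedy action by the choice of tie-breaking. This proves part 2.

If $k=2$, then $\varepsilon=\bar c-1$ and $H-1=\gamma\varepsilon/(1-\gamma)=\gamma_0/(1-\gamma_0)$. This proves part 3. ∎

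### A.5 Proof of Theorem 5 (Pairwise bound)

Sum the bound of Lemma 7 over all pairs $(x,p)$. The pairs $(x,p^*_x)$ have gap zero and receive no charges. ∎

### A.6 Proof of Theorem 6 (Two-step truncation)

Take a graph with $d$ vertices and edge set $E$. Put $m=\min(1,\bar c/2)$ and $B=d/\gamma+2m$. The states are the vertices, a bonus state and an absorbing sink with reward $0$.

At the bonus state, both actions earn $B$ and lead to the sink. At a vertex, action $0$ earns $0$ and leads to the sink. Action $1$ earns $-1$ and leads to the bonus state with probability $1/d$, to each neighbor with probability $1/d$, and otherwise to the sink.

Let $z_v=\pi(1|v)$. With $V=0$ and uniform $\mu$, the sum over states of the two-step operator is
$$B+\sum_v\Big[-z_v+\frac\gamma d\min(z_v,m)\Big(B-\sum_{u:\,uv\in E}z_u\Big)\Big].$$
Replacing every $z_v$ by $\min(z_v,m)$ does not decrease this expression. We may thus write $z=my$ with $y\in[0,1]^d$, and the objective becomes
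$$B+\frac{2\gamma m^2}d\Big(\sum_vy_v-\sum_{uv\in E}y_uy_v\Big).$$

The expression in parentheses is affine in each coordinate, so its maximum is attained at the indicator of a vertex set $S$. There it equals $|S|$ minus the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set of at least that size, and a maximum independent set attains equality. The optimal value therefore determines the independence number of the graph, which is NP-hard to compute. ∎
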